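# Near-Optimal Linear Oracle Complexity for Constrained Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a linear maximization oracle (LMO) are needed to reach the two stationarity notions of Liu et al. (2024), for a $G$-Lipschitz objective on a convex set of diameter $B$. We prove that, in polynomially large dimension, finding a $(\gamma,\delta,\epsilon)$-generalized Goldstein stationary point with $\gamma\le\delta/\epsilon$ takes $G^2B^3\delta^{-3}\epsilon^{-2}$ calls up to logarithmic factors, provided $B/\delta$ and $G/\epsilon$ exceed polylogarithmic thresholds. The bound holds for randomized algorithms that know the objective completely. As a consequence, finding a $(\delta,\epsilon)$-Goldstein Frank–Wolfe stationary point takes $G^2B^3\delta^{-1}\epsilon^{-2}$ calls up to logarithmic factors, provided $B/\delta$ and $G\delta/\epsilon$ exceed such thresholds. We also give zeroth-order stochastic algorithms that match both bounds up to logarithmic factors, using polynomially many function queries.

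## 1. Introduction

We consider the problem

$$\min_{x\in\Omega}F(x):=\mathbb E_\xi[f(x;\xi)],\tag{1}$$

where $F$ is Lipschitz but need not be convex or smooth, and the compact convex set $\Omega\subseteq\mathbb R^d$ is accessible only through an LMO.

Liu et al. (2024) introduced two solution concepts for (1). Their projection-based methods find a generalized Goldstein stationary point (GGSP). Their projection-free method MB-ZOSFW finds a Goldstein Frank–Wolfe stationary point (GFWSP) with $\mathcal O(d^{1/2}G^2B^3\delta^{-1}\epsilon^{-2})$ LMO calls. This leaves two questions. How far can that count be reduced? And what does a GGSP cost when projections are unavailable?

The classical LMO lower bounds rest on sparsity: an average of $k$ vertices of a large simplex stays at distance about $B/\sqrt k$ from its center. This argument stops working after $B^2/\delta^2$ calls, however small $\epsilon$ is. From then on the Goldstein subdifferential includes the subgradients at the center, so it can ignore the remaining error.

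We construct an objective under which such a small error cannot be ignored. At a point carrying the error, the descent directions perform a binary search that locates the responsible vertices and records the result in large coordinates. The objective reads this record and puts a linear cost on the error, which no perturbation of size $\delta$ removes. This answers both questions in high dimension, up to logarithmic factors and in the ranges given in Table 1.

*Table 1. LMO complexity for $G=B=1$. The GGSP rows assume $\gamma\le\delta/\epsilon$. The lower bounds omit logarithmic factors and need polynomially large $d$. They also need $1/\delta$, and $\delta/\epsilon$ (GFWSP) or $1/\epsilon$ (GGSP), to exceed polylogarithmic thresholds.*

| Criterion | Bound | LMO calls | Reference |
|---|---|---|---|
| GFWSP | upper | $\mathcal O(d^{1/2}\delta^{-1}\epsilon^{-2})$ | Liu et al. (2024) |
| GFWSP | upper | $\mathcal O(\delta^{-1}\epsilon^{-5})$ | Buzaglo & Kornowski (2026) |
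| GFWSP | upper | $\mathcal O(\delta^{-1}\epsilon^{-2})$ | Theorem 5.1 |
| GFWSP | **lower** | $\delta^{-1}\epsilon^{-2}$ | Corollary 4.2 |
| GGSP | upper | $\tilde{\mathcal O}(\delta^{-3}\epsilon^{-2})$ | Theorem 5.2 |
| GGSP | **lower** | $\delta^{-3}\epsilon^{-2}$ | Theorem 4.1 |

**Paper Organization** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the lower bounds and builds the hard instance. Section 5 gives the matching algorithms, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Works

### 2.1. Goldstein Stationarity under Constraints

Chen et al. (2025) extended the notions of Liu et al. (2024) to composite objectives. Buzaglo & Kornowski (2026) and Li et al. (2026) reduced the number of function queries to $\tilde{\mathcal O}(d\delta^{-1}\epsilon^{-3})$. The former also gave a projection-free method with $\mathcal O(\delta^{-1}\epsilon^{-5})$ LMO calls, and left its optimality in that resource open.

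Buzaglo & Kornowski (2026) and Kornowski (2026) proved lower bounds of order $\delta^{-1}\epsilon^{-3}$ on gradient queries. These bounds hide the objective, so they do not limit the number of LMO calls. As in Kornowski (2026), we certify nonstationarity by one direction that descends throughout a ball.

### 2.2. Oracle Complexity of Accessing the Feasible Set

**Lower Bounds** The sparsity bounds for convex objectives appear in Jaggi (2013) and Lan (2013). Grimmer & Liu (2026) and Pokutta (2026) treat convex optimization over strongly convex sets. The preprint arXiv:2612.32206 shows that deterministic algorithms need order $\epsilon^{-2}$ projections even for a known smooth nonconvex objective. These results do not address the Goldstein notions. Our use of hidden random directions with decreasing offsets follows Nemirovski & Yudin (1983), Woodworth & Srebro (2016) and Carmon et al. (2020).

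**Upper Bounds** Thekumparampil et al. (2020) separated the objective from the constraint by a quadratic coupling in the convex case. Theorem 5.1 is a direct adaptation of that idea, included to certify tightness. Theorem 5.2 uses a dual form of the recursive regularization of Allen-Zhu (2018).

## 3. Preliminaries

We keep the assumptions of Liu et al. (2024).

**Assumption 3.1.** The set $\Omega$ is convex and compact with diameter at most $B$. Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz on $\mathbb R^d$, and $\mathbb E[L(\xi)^2]\le G^2$.

Let $\partial F$ be the Clarke subdifferential and $\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y)$. With $\Pi_\Omega$ the Euclidean projection, write

$$\mathcal G(x,g,\gamma)=\frac{x-\Pi_\Omega(x-\gamma g)}{\gamma},\qquad \operatorname{gap}(x,g)=\max_{u\in\Omega}\langle g,x-u\rangle .$$

**Definition 3.2** (Liu et al., 2024). A point $x\in\Omega$ is a $(\gamma,\delta,\epsilon)$-GGSP if $\|\mathcal G(x,g,\gamma)\|\le\epsilon$ for some $g\in\partial_\delta F(x)$. It is a $(\delta,\epsilon)$-GFWSP if $\operatorname{gap}(x,g)\le\epsilon$ for some such $g$.

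An algorithm receives one feasible point and otherwise learns about $\Omega$ only from the LMO. On input $y$, the LMO returns a maximizer of $\langle y,\cdot\rangle$ over $\Omega$. In the lower bounds it returns the maximizer of least norm, and the algorithm may be randomized, with arbitrary queries and output.

We write $[n]=\{1,\dots,n\}$ and $[r]_+=\max\{r,0\}$, and $\mathbb B$ denotes the closed unit ball.

## 4. Lower Bounds for Projection-Free Methods

### 4.1. Main Results

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\ell=\log_2\frac{GB}{\delta\epsilon}\ge1$, and suppose $B/\delta\ge C\ell^2$ and $G/\epsilon\ge C\ell^8$. Then there are a dimension $d$ polynomial in $\frac{GB}{\delta\epsilon}$ and a $G$-Lipschitz function $F$ on $\mathbb R^d$ such that the following holds. For every randomized algorithm that knows $F$, starts at $0$, and makes fewer than*

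$$\frac{G^2B^3}{C\,\delta^3\epsilon^2\,\ell^{17}}$$

*LMO calls, there is a compact convex set $\Omega\ni0$ of diameter at most $B$ on which, with probability at least $9/10$, the output is not a $(\gamma,\delta,\epsilon)$-GGSP for any $0<\gamma\le\delta/\epsilon$.*

The range of $\gamma$ includes the choices of order $\delta/(G\sqrt d)$ and $\delta/(Gd)$ made by Liu et al. (2024). The theorem implies a bound for their second notion.

**Corollary 4.2.** *Let $\ell=\log_2\frac{GB}{\epsilon}\ge1$, and suppose $B/\delta\ge C\ell^2$ and $G\delta/\epsilon\ge C\ell^8$. In the same sense, and in dimension polynomial in $GB/\epsilon$, finding a $(\delta,\epsilon)$-GFWSP requires $G^2B^3/(C\delta\epsilon^2\ell^{17})$ LMO calls.*

In this range, a dimension-free guarantee can therefore improve on the LMO bound of MB-ZOSFW only by dropping the factor $\sqrt d$ and by logarithms.

### 4.2. Construction of the Feasible Set

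**Parameters** Let $R$ and $M$ be powers of two. Set $n=R^2M^2=2^J$ and $N=Rn$, and let $A$ satisfy

$$8J+8\le A\le\min\{R,M\}.\tag{2}$$

In particular $A\ge16$. Define

$$\Gamma=4A^4M,\qquad L=A\Gamma,\qquad \tau=\frac1{2LN},\qquad \eta=\frac{\tau}{20AR},$$

and fix a prime $q\in[10N^2\eta^{-2},20N^2\eta^{-2}]$. Let $D_j=2^j(A+2j)$. For $1\le i<R$ let $\Lambda_i=2D_j+9$, where $2^j$ is the largest power of two dividing $i$. Let $\Lambda_R=A$.

**Coordinates** The dyadic intervals $I\subseteq[n]$ form a binary tree of depth $J$ with root $[n]$. Write $I^\uparrow$ for the parent of $I$. If $|I|>1$, write $m(I)$ for the first element of its right child. Each *epoch* $i\in[R]$ has the following coordinates, and each coordinate $e$ has a *time* $t(e)$.

| Coordinate | Index | Time |
|---|---|---|
| noise $z_{i,k}$ | $k\in[n-1]$ | $(i-1)n+k$ |
| signal $s_{i,k}$ | $k\in[n]$ | $(i-1)n+k$ |
| reward $h_{i,I}$ | dyadic $I$ | $(i-1)n$ |
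| gate $b_i$ | | $in$ |

Let $\mathcal X$ consist of the nonnegative vectors $\theta=(z,s,h,b)$ for which there exist *masses* $p_{i,k}\ge0$, $i\in[R]$, $k\in[n]$, satisfying the constraints below. Here $\pi_i(k)=\sum_{l\le k}p_{i,l}$.

$$\sum_{i,k}p_{i,k}\le A,\qquad z_{i,k}=Rp_{i,k}\ \ (k<n),\qquad p_{i,n}\le b_i\le\Lambda_i,\tag{3}$$

$$h_{i,I}\le\pi_i(\max I),\tag{4}$$

$$h_{i,I}\le\pi_i(m(I)-1)+s_{i,m(I)}\ \ (|I|>1),\qquad h_{i,[n]}\le s_{i,1},\tag{5}$$

$$\|h\|_1\le A^2,\qquad\|s\|\le A^2.\tag{6}$$

The set $\mathcal X$ is convex and compact and contains $0$. Let $\mathcal X_t$ be the set of its points that vanish on all coordinates of time greater than $t$.

**Hidden directions** We use the polynomial-graph vectors of DeVore (2007). For $\alpha\in\mathbb F_q^N$ and $0\le t\le N$, let $c_t(\alpha)\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $u\mapsto\sum_{j\le t}\alpha_ju^{j-1}$. It is a nonnegative unit vector determined by $\alpha_{\le t}$. Counting roots gives

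$$0\le\langle c_t(\alpha),c_t(\alpha')\rangle\le(N-1)/q\qquad\text{if }\alpha_{\le t}\ne\alpha'_{\le t}.\tag{7}$$

A point $x\in\mathbb R^d$ has one block $x_e\in\mathbb R^{q^2}$ for each coordinate $e$, so $d\le4Nq^2$. A secret $a\in\mathbb F_q^N$ defines the linear isometry $E_a\theta=(\theta_e\,c_{t(e)}(a))_e$ and the sets

$$\Omega_a^t=\operatorname{conv}\bigcup_{r=1}^t\big(E_a\mathcal X_r+(N-r)\tau\mathbb B\big),\qquad\Omega_a=\Omega_a^N.$$

The set $\Omega_a^t$ depends only on $a_{\le t}$, and $E_a\mathcal X\subseteq\Omega_a\subseteq E_a\mathcal X+N\tau\mathbb B$.

### 4.3. Construction of the Objective

The objective does not depend on $a$. For each coordinate $e$, define the *readings*

$$e^\alpha(x)=\langle c_{t(e)}(\alpha),x_e\rangle,\qquad \bar e(x)=\max_\alpha e^\alpha(x).$$

Thus $z^\alpha_{i,k}$ and $\bar z_{i,k}$ are functions of $x$, whereas $z_{i,k}$ is an entry of $\theta$. Let $\phi_c(r)=\min\{1,[r-c]_+\}$, and set

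$$V^\alpha_{i,k}=\Big(\sum_{l\ge k}[s^\alpha_{i,l}]_+^2\Big)^{1/2},\qquad V_{i,k}=\max_\alpha V^\alpha_{i,k},$$

$$\hat h_{1,I}=\bar h_{1,I},\qquad \hat h_{i,I}=\max_\alpha\big(b^\alpha_{i-1}+h^\alpha_{i,I}\big)-\bar b_{i-1}\quad(i\ge2).$$

The noise costs and the reward of epoch $i$ are

$$Z_{i,k}=\bar z_{i,k}-\max_\alpha\ \phi_2(V^\alpha_{i,k})\,(\bar z_{i,k}-z^\alpha_{i,k}),\tag{8}$$

$$H_i=\hat h_{i,[n]}+\sum_{I\ne[n]}\phi_2(\hat h_{i,I^\uparrow})\,\phi_5(V_{i,\min I})\,(\hat h_{i,I}+1).\tag{9}$$

We combine the epochs along a second binary tree. For a single epoch, let

$$P_{\{i\}}=3\Gamma+H_i-\frac{4A^4}{R}\sum_{k<n}Z_{i,k}.$$

For a dyadic block $T\subseteq[R]$ with left and right halves $T_1,T_2$ of size $2^j$, let $i=\max T_1$ and

$$P_T=[\bar b_i]_++\max\big\{P_{T_1},\ P_{T_2}+\Gamma(\bar b_i-D_j-7)\big\}.\tag{10}$$

Let $U$ be the open set of points at distance less than $1$ from $\bigcup_aE_a\mathcal X$. On $U$, define

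$$F=4A^4\big\|[\bar z]_+\big\|-P_{[R]},$$

where $\bar z$ is the vector of all $\bar z_{i,k}$.

The pieces work together as follows. Mass at position $n$ earns reward without noise and opens the gate. The LMO can always substitute mass at the first unexplored position, which carries noise. Averaging makes that noise small, but the rewards (9) then drive a binary search, and (5) forces a signal whenever the mass lies in a right half. Once a signal identifies the direction of the noise, the cost (8) becomes linear. The recursion (10) runs $R$ epochs in sequence while increasing the Lipschitz constant only logarithmically.

### 4.4. Properties of the Hard Instance

**Lemma 4.3.** *Every $\theta\in\mathcal X$ has $\|\theta\|\le5AR$, and $F$ is $L$-Lipschitz on $U$.*

We extend $F$ to an $L$-Lipschitz function on $\mathbb R^d$ (McShane, 1934). The next lemma rules out stationarity until the last gate opens.

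**Lemma 4.4.** *Let $\theta\in\mathcal X$ have $b_R<6$. There is $\theta^\star\in\mathcal X$ such that, whenever $\|x-E_a\theta\|<1$ and $g\in\partial F(x)$,*

$$\langle g,E_a(\theta-\theta^\star)\rangle\ge\max\Big\{1,\frac{\|\theta-\theta^\star\|}{3A^2}\Big\}.$$

The last lemma shows that opening this gate takes $N$ calls.

**Lemma 4.5.** *Let $a$ be uniform on $\mathbb F_q^N$. The output $x$ of any algorithm making fewer than $N$ LMO calls to $\Omega_a$ satisfies $|b_R^a(x)|\le\eta\|x\|$ with probability at least $9/10$.*

## 5. Matching Zeroth-Order Stochastic Methods

Let $F_\nu$ be the average of $F$ over balls of radius $\nu$. Both algorithms below use one primitive. Given a quadratic $\varphi$ with Hessian $\lambda I$, a point $y\in\Omega$ and a tolerance $\sigma\le\lambda B^2$, a *$\sigma$-step* calls the LMO at $-\nabla\varphi(y)$ and obtains $u$. It *accepts* $y$ if $\operatorname{gap}(y,\nabla\varphi(y))\le\sigma$. Otherwise it replaces $y$ by $y+\frac{\sigma}{\lambda B^2}(u-y)$.

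### 5.1. Finding a GFWSP

**Algorithm 1.** Set $\nu=\delta/2$, $\lambda=4G/\delta$, $\zeta=\epsilon/(8B)$ and $\beta=\lambda+cG\sqrt d/\nu$, with $c$ from Lemma A.2. Start from $x=y\in\Omega$ and repeat:

1. Compute a minibatch two-point estimate $v$ of $\nabla F_\nu(x)$, and let $r=v+\lambda(x-y)$.
2. If $\|r\|>3\zeta$, replace $x$ by $x-r/(2\beta)$.
3. Otherwise take an $(\epsilon/2)$-step at $y$ on $\frac\lambda2\|\cdot-x\|^2$. If it accepts, return $y$ and $w=\lambda(y-x)$.

**Theorem 5.1.** *Let Assumption 3.1 hold, with $\delta\le B$ and $\epsilon\le GB$. For a suitable batch size, with probability at least $9/10$, Algorithm 1 returns a $(\delta,\epsilon)$-GFWSP after $\mathcal O(G^2B^3\delta^{-1}\epsilon^{-2})$ LMO calls and $\operatorname{poly}(d,B/\delta,GB/\epsilon)$ function queries.*

### 5.2. Finding a GGSP

A Frank–Wolfe gap of $\gamma\epsilon^2$ certifies a GGSP, but reaching it directly is expensive for small $\gamma$. We instead stop at a gap of order $\delta\epsilon$ and then adjust the point and the gradient estimate together.

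**Algorithm 2.** Set $\sigma_j=2^{-j}\delta\epsilon/200$, $r_j=\delta/(4j^2)$ and $K=\lceil\log_2\frac{\delta}{\gamma\epsilon}\rceil$.

1. Run Algorithm 1 with radius $\delta/2$ and tolerance $\sigma_0$ to get $(y_0,w_0)$.
2. For $j=1,\dots,K$, start at $y_{j-1}$ and take $\sigma_j$-steps on
$$\varphi_j(y)=\langle w_{j-1},y-y_{j-1}\rangle+\sigma_{j-1}r_j^{-2}\|y-y_{j-1}\|^2$$
until a point $y_j$ is accepted. Set $w_j=\nabla\varphi_j(y_j)$.
3. Return $y_K$.

**Theorem 5.2.** *Let Assumption 3.1 hold, with $\delta\le B$, $\epsilon\le G$ and $0<\gamma\le\delta/\epsilon$. With probability at least $9/10$, Algorithm 2 returns a $(\gamma,\delta,\epsilon)$-GGSP after*

$$\mathcal O\Big(\frac{G^2B^3}{\delta^3\epsilon^2}+\frac{B^2}{\delta^2}\log^5\frac{2\delta}{\gamma\epsilon}\Big)$$

*LMO calls and $\operatorname{poly}(d,B/\delta,G/\epsilon)$ function queries.*

*Remark 5.3.* The two notions are naturally compared at tolerance $\epsilon$ for the GGSP and $B\epsilon$ for the GFWSP. In the range of Theorem 4.1, and up to logarithms, the GGSP then needs at least $(B/\delta)^2$ times as many LMO calls.

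## 6. Conclusion

We determined the dimension-free LMO complexity of both stationarity notions of Liu et al. (2024) up to logarithmic factors, in the ranges of Theorem 4.1 and Corollary 4.2. We did not optimize the logarithms or the number of function queries.

Our lower bounds need high dimension. They also need $B/\delta$ to grow polylogarithmically, so the case of fixed $B/\delta$ with $\epsilon\to0$ is not settled here.

---

Appendix A collects auxiliary facts. Appendix B proves the properties of the hard instance, Appendix C derives the lower bounds, and Appendix D analyzes the algorithms.

## A. Supporting Lemmas

**Lemma A.1.** *Let $x\in\Omega$, $x^+=\Pi_\Omega(x-\gamma g)$ and $\mathcal G=\mathcal G(x,g,\gamma)$. Then:*

- *(a) $\langle g,x^+-u\rangle\le\|\mathcal G\|\|x^+-u\|$ for all $u\in\Omega$;*
- *(b) $\gamma\|\mathcal G\|^2\le\operatorname{gap}(x,g)$;*
- *(c) $\mathcal G$ is $1$-Lipschitz in $g$.*

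*Proof.* Optimality of the projection gives $\langle g-\mathcal G,u-x^+\rangle\ge0$ for all $u\in\Omega$. This implies (a), and taking $u=x$ gives (b). Part (c) follows from nonexpansiveness of $\Pi_\Omega$. □

**Lemma A.2** (Lin et al., 2022; see Liu et al., 2024, Lemmas 3.8 and A.4). *Under Assumption 3.1, $F_\nu$ is $G$-Lipschitz, its gradient is $(cG\sqrt d/\nu)$-Lipschitz for a universal $c$, and $\nabla F_\nu(x)\in\partial_\nu F(x)$. The mean of $S$ independent two-point estimates of $\nabla F_\nu(x)$ has mean squared error at most $16\sqrt{2\pi}\,dG^2/S$.*

**Lemma A.3.** *Let $x=E_a\theta+\Delta$ with $\theta\in\mathcal X$ and $\|\Delta\|<1$. Put $v_{i,k}=\|(s_{i,l})_{l\ge k}\|$. The following hold at $x$.*

- *(a) $|e^a-\theta_e|\le\|\Delta_e\|$ and $|\bar e-\theta_e|\le\|\Delta_e\|$ for every $e$. Also $|V_{i,k}-v_{i,k}|<1$ and $-1<\hat h_{i,I}<h_{i,I}+1$.*
- *(b) $\hat h_{1,I}=h^a_{1,I}$. If $i<R$ and $b_i\ge6$, then $\bar b_i=b_i^a$ and $\hat h_{i+1,I}=h^a_{i+1,I}$.*
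- *(c) The maximum in (8) is attained at some $\alpha$ with $z^\alpha_{i,k}=z^a_{i,k}$, and*

$$Z_{i,k}=(1-\phi_2(V_{i,k}))\,\bar z_{i,k}+\phi_2(V_{i,k})\,z^a_{i,k}.\tag{11}$$

*Proof.* At $E_a\theta$, every reading $e^\alpha$ lies in $[0,\theta_e]$, and $e^a=\theta_e$. The readings are $1$-Lipschitz in their own block, and $V_{i,k}$ is $1$-Lipschitz. Moreover $\min_\alpha h^\alpha_{i,I}\le\hat h_{i,I}\le\bar h_{i,I}$. These facts give (a).

If $\alpha$ differs from $a$ at a position at most $t(e)$, then (7) gives $e^\alpha\le(N/q)\theta_e+\|\Delta_e\|$. The vector of these upper bounds has norm less than $2$, because $\|\theta\|\le5AR\le q/N$. (This norm bound is proved directly at the start of B.1.)

For (b), readings of time $0$ do not depend on $\alpha$. The coordinates $b_i$ and $h_{i+1,I}$ both have time $in$. If $b_i\ge6$, then $b_i^a>5$ and $b_i^a+h^a_{i+1,I}>4$. For a wrong prefix of length $in$, these two quantities are below $2$ and $4$ respectively. So both maxima are attained at $a$.

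For (c), suppose $\alpha$ differs from $a$ at a position at most $(i-1)n+k$. Then $V^\alpha_{i,k}<2$, so $\alpha$ contributes zero in (8). All remaining $\alpha$ share the nonnegative factor $\bar z_{i,k}-z^a_{i,k}$, and the maximum of $\phi_2(V^\alpha_{i,k})$ over them is $\phi_2(V_{i,k})$. □

## B. Properties of the Hard Instance

### B.1. Proof of Lemma 4.3

**Norm.** For $j<\log_2R$, there are $R/2^{j+1}$ gates with cap $2D_j+9\le5A2^j$. Hence

$$\|b\|^2\le A^2+\tfrac{25}2A^2R^2\le14A^2R^2.$$

By (2), (3) and (6), each of $\|z\|,\|s\|,\|h\|$ is at most $AR$. Thus $\|\theta\|\le5AR$.

For the rest of the proof, take $x,x'\in U$ and write $x=E_a\theta+\Delta$ as in Lemma A.3.

**Rewards.** By (3) and (4), every reward coordinate is at most $A$. On $U$, each summand in (9) therefore lies in $[0,A+2]$. It is $(4A+11)$-Lipschitz there, since each $\hat h_{i,I}$ is $3$-Lipschitz.

A summand can be nonzero at $x$ only if $h_{i,I^\uparrow}>1$. By (6), this holds for at most $2A^2$ summands. The others are zero at $x$ and nonnegative at $x'$. Hence $|H_i(x)|\le3A^3$ and

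$$H_i(x)-H_i(x')\le\big(3+2A^2(4A+11)\big)\|x-x'\|\le10A^3\|x-x'\|.$$

**Noise.** Let $e$ be the coordinate $z_{i,k}$. By (11), $|Z_{i,k}(x)-Rp_{i,k}|\le\|\Delta_e\|$. Thus $|\sum_kZ_{i,k}(x)|\le RA+\sqrt n\le2\sqrt n$.

Choose $\alpha$ as in Lemma A.3(c), and let $\mu,\mu'$ be the values of $\phi_2(V^\alpha_{i,k})$ at $x,x'$. Using the same $\alpha$ at $x'$ gives

$$\begin{aligned}Z_{i,k}(x')-Z_{i,k}(x)&\le(1-\mu')\big(\bar e(x')-\bar e(x)\big)+\mu'\big(e^\alpha(x')-e^\alpha(x)\big)+(\mu-\mu')\big(\bar e(x)-e^\alpha(x)\big)\\&\le\|x'_e-x_e\|+2\|\Delta_e\|\,\|x'-x\|.\end{aligned}$$

By Cauchy–Schwarz, the sum over $k$ is at most $3\sqrt n\|x'-x\|$.

Both one-sided estimates also hold with $x$ and $x'$ exchanged. Since $4A^4\sqrt n/R=\Gamma\ge10A^3$, the function $P_{\{i\}}$ is $4\Gamma$-Lipschitz on $U$, with values in $[0,6\Gamma]$.

**Gates.** We claim that on $U$,

$$0\le P_T\le\Gamma D_j\qquad\text{whenever }|T|=2^j.\tag{12}$$

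This holds for $j=0$. In (10) we have $\bar b_i<2D_j+10\le2^j\Gamma$. By induction,

$$0\le P_T\le2^j\Gamma+\Gamma(2D_j+3)\le\Gamma(2D_j+2^{j+2})=\Gamma D_{j+1}.$$

Each level of (10) adds at most $\Gamma+1$ to the Lipschitz constant. So the constant of $F$ is at most $4A^4+4\Gamma+(\Gamma+1)\log_2R\le A\Gamma$. □

### B.2. Proof of Lemma 4.4

Fix masses for $\theta$, and let $\mathcal B$ be the open unit ball around $E_a\theta$. All *rates* below refer to motion inside $\mathcal B$ with velocity $E_a(\theta^\star-\theta)$.

If $F$ decreases at rate at least $\varrho$ throughout $\mathcal B$, then its Clarke directional derivative is at most $-\varrho$ there. This gives $\langle g,E_a(\theta-\theta^\star)\rangle\ge\varrho$ for every Clarke subgradient $g$ on $\mathcal B$.

Because the vectors $c_t(\alpha)$ are nonnegative, all readings of $e$ are nondecreasing if $\theta_e^\star\ge\theta_e$, and nonincreasing if $\theta_e^\star\le\theta_e$.

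**Step 1: selecting an epoch.** Start at $T=[R]$. While $|T|>1$, inspect the gate $b_i$ in (10).

- If $b_i<6$, then $\bar b_i<7$ on $\mathcal B$. By (12), the first entry attains the maximum throughout $\mathcal B$. Move to $T_1$.
- If $b_i>\Lambda_i-1$, then $\bar b_i>2D_j+7$ on $\mathcal B$. By (12), the second entry attains the maximum throughout $\mathcal B$. Move to $T_2$.
- Otherwise stop.

At every stage $P_{[R]}=P_T+\chi$ on $\mathcal B$, where $\chi$ is a nondecreasing function of the readings $\bar b$ of the gates already passed. The gate following $T$ is less than $6$. The gate preceding $T$, if there is one, is at least $6$.

Suppose we stop at a gate with $6\le b_i\le\Lambda_i-1$. Obtain $\theta^\star\in\mathcal X$ by adding $1$ to $b_i$. By Lemma A.3(b), $\bar b_i$ increases at rate $1$, while $P_{T_1}$, $P_{T_2}$, $\chi$ and $\bar z$ stay constant. Thus $F$ decreases at rate at least $1$, as required.

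Otherwise we reach $T=\{i\}$ with $b_i<6$. We drop the epoch index from individual coordinates, while $z$ and $\bar z$ still denote the full vectors. On $\mathcal B$ we have $\hat h_I=h_I^a$ and

$$F=4A^4\|[\bar z]_+\|+\frac{4A^4}R\sum_{k<n}Z_k-H_i-\chi-3\Gamma.\tag{13}$$

The sequence $v_k=\|(s_l)_{l\ge k}\|$ is nonincreasing. Let $\kappa$ be the number of $k<n$ with $v_k\ge4$, and put $\pi(0)=0$. By (11), $Z_k=z_k^a$ on $\mathcal B$ for every $k\le\kappa$.

**Step 2: the case $\|z\|\ge3$ or $\pi(\kappa)\ge1$.** Obtain $\theta^\star\in\mathcal X$ by setting all masses, noise and rewards to zero, keeping the signals and gates. Then $\chi$ and all $V_k$ are constant. We bound the other terms of (13).

- By (11), no $Z_k$ increases. For $k\le\kappa$, $Z_k$ decreases at rate $Rp_k$.
- The function $\|[\bar z]_+\|$ is convex and does not increase. It exceeds $\|z\|-1$ at each $x\in\mathcal B$ and is below $1$ at $x+E_a(\theta^\star-\theta)$. So it decreases at rate at least $[\|z\|-2]_+$.
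- At most $2A^2$ summands of (9) are nonzero anywhere on $\mathcal B$, and each changes at rate at most $A(A+2)+A$. So $H_i$ decreases at rate at most $A+2A^2(A^2+3A)\le3A^4$.

Let $X=\pi(\kappa)+[\|z\|-2]_+$, which is at least $1$ in this case. Then $F$ decreases at rate at least $4A^4X-3A^4\ge X$. Also

$$\|\theta-\theta^\star\|\le\|z\|+A^2\le3X+A^2\le3A^2X.$$

This proves the claim in this case.

From now on assume $\|z\|<3$ and $\pi(\kappa)<1$.

**Step 3: only a few rewards matter.** Let $\mathcal R$ consist of the root and the children of all nonsingleton intervals containing $\kappa+1$. It has $2J+1$ elements and is closed under taking parents.

If $I\notin\mathcal R$, then $I^\uparrow$ misses $\kappa+1$, so one of the following holds.

- If $\max I^\uparrow\le\kappa$, then $h_{I^\uparrow}\le\pi(\kappa)<1$. So $\phi_2(\hat h_{I^\uparrow})=0$ on $\mathcal B$.
- If $\min I^\uparrow>\kappa+1$, then $\kappa+1<n$ and $v_{\min I}\le v_{\kappa+1}<4$. So $\phi_5(V_{\min I})=0$ on $\mathcal B$.

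Hence, on $\mathcal B$, the function $H_i$ does not depend on rewards outside $\mathcal R$.

**Step 4: one reward can be raised.** If $h_{[n]}<A-1$, let $I^\star=[n]$.

Otherwise, call an interval $I$ of depth $j$ *good* if $h_I\ge A-1-8j$ and $v_{\min I}\ge7$. The root is good by (5). By (2), every good interval has $h_I\ge7$.

No singleton $\{k\}$ is good, since that would require $\pi(k)\ge7$ and $v_k\ge7$. For $k<n$, this gives $k\le\kappa$ and so $\pi(k)<1$. For $k=n$, it gives $\kappa=n-1$ and so $\pi(n)\le\pi(\kappa)+b_i<7$. Both are contradictions.

Let $I$ be a deepest good interval. Let $I^\star$ be its right child if $v_{m(I)}\ge7$, and its left child otherwise. Then $v_{\min I^\star}\ge7$. We also have $\pi(\max I^\star)\ge h_I-7$. For the right child this follows from (4), and for the left child from (5) and $s_{m(I)}<7$.

Since $I^\star$ is not good, $h_{I^\star}<h_I-8$. Therefore

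$$h_{I^\star}+1\le\pi(\max I^\star).\tag{14}$$

On $\mathcal B$, both factors $\phi_2,\phi_5$ in the summand of $I^\star$ equal $1$. That summand is thus $h^a_{I^\star}+1>0$, and Step 3 gives $I^\star\in\mathcal R$.

**Step 5: the descent direction.** Define $\theta^\star$ as follows.

1. In all other epochs, set the masses, noise, signals and rewards to zero, and keep the gates.
2. Keep $p_1,\dots,p_{n-1}$. Raise $p_n$ to $A-\pi(n-1)$ and $b_i$ to $A$.
3. Set the rewards outside $\mathcal R$ to zero, keep the others, and add $1$ to $h_{I^\star}$.
4. Set each $s_k$ with $v_k\ge7$ to zero and keep the others. Then add $A$ to $s_1$, and to $s_{m(I)}$ for every nonsingleton $I\in\mathcal R$.

We check feasibility. Constraint (3) holds because $\Lambda_i\ge A$. No $\pi(k)$ decreases and $\pi(n)$ becomes $A$. So (4) holds, by (14) or by $h_{[n]}+1\le A$. All new rewards are then at most $A$, so item 4 ensures (5). Finally,

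$$\|h^\star\|_1\le(2J+1)A\le A^2,\qquad\|s^\star\|\le7+A\sqrt{2J+2}\le A^2.$$

Hence $\theta^\star\in\mathcal X$.

Next we compute the rate. If $v_k\ge7$, then $\phi_2(V_k)=\phi_5(V_k)=1$ on $\mathcal B$. If $v_k<7$, no signal $s_l$ with $l\ge k$ is lowered, so $V_k$ is nondecreasing. The noise of epoch $i$ is unchanged and $\bar z_k\ge z_k^a$, so by (11) no $Z_k$ increases.

Each summand of $H_i$ indexed by $\mathcal R$ is a product of nonnegative nondecreasing factors. The root term is nondecreasing, and the term of $I^\star$ increases at rate $1$. Also, $\|[\bar z]_+\|$ does not increase and $\chi$ does not decrease. By (13), $F$ decreases at rate at least $1$.

Adding the contributions of noise, signals, rewards and the gate,

$$\|\theta-\theta^\star\|^2\le9+2A^4+2A^4+A^2\le9A^4.$$

This completes the proof. □

### B.3. Proof of Lemma 4.5

**Step 1: truncation.** We show that for every $\theta\in\mathcal X$ and $t\in[N]$, some $\theta'\in\mathcal X_t$ agrees with $\theta$ on all coordinates of time less than $t$.

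Write $t=(i-1)n+k$ with $k\in[n]$. Keep the epochs before $i$ and set those after $i$ to zero. In epoch $i$, keep the rewards, move all mass at positions greater than $k$ to position $k$, and set the signals after $k$ to zero. If $k<n$, also set $b_i$ to zero.

Constraints (3) and (6) remain valid. No $\pi_i(l)$ decreases, which preserves (4). The second constraint in (5) is unchanged, and so is the first when $m(I)\le k$. When $m(I)>k$, its new right-hand side is $\pi_i(n)\ge h_{i,I}$.

**Step 2: one query.** Call $y$ *$t$-blind* if

$$\sum_{e:\,t(e)\ge t}e^a(y)^2\le\eta^2\|y\|^2.$$

For such $y\ne0$, and $\theta,\theta'$ as in Step 1,

$$\langle y,E_a(\theta-\theta')\rangle\le10AR\,\eta\|y\|<\tau\|y\|.$$

So for every $r>t$, the maximum of $\langle y,\cdot\rangle$ on $E_a\mathcal X_r+(N-r)\tau\mathbb B$ is strictly below its maximum on $E_a\mathcal X_t+(N-t)\tau\mathbb B$. Hence $\Omega_a$ and $\Omega_a^t$ have the same maximizers, and their LMOs give the same answer. For $y=0$, both return $0$.

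**Step 3: the whole run.** Fix the algorithm's random bits and pad it to exactly $N-1$ calls. Consider the modified run in which the $t$-th call is answered for $\Omega_a^t$. Let $y_1,\dots,y_{N-1}$ be its queries and $y_N$ its output. Each $y_t$ depends only on $a_{<t}$.

Fix $e$ with $t(e)\ge t$, and condition on all entries of $a$ except $a_{t(e)}$. Then $y_t$ is fixed and $c_{t(e)}(a)$ is uniform on $q$ unit vectors. By (7), their Gram matrix has norm at most $N$. Therefore

$$\mathbb E\big[e^a(y_t)^2\mid a_{<t}\big]\le\frac Nq\|(y_t)_e\|^2.$$

Sum over $e$, and apply Markov's inequality and a union bound over $t$. Every $y_t$ is $t$-blind except with probability at most $N^2/(q\eta^2)\le1/10$.

On that event, Step 2 and induction show that the modified run equals the real run. The coordinate $b_R$ has time $N$, so the output satisfies the claimed bound. □

## C. Proofs of the Lower Bounds

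### C.1. Proof of Theorem 4.1

**The unscaled instance.** Let $\epsilon_0=1/(9A^2)$ and $0<\gamma_0\le1/(3\epsilon_0)$. We claim that no $x$ with $|b_R^a(x)|\le\eta\|x\|$ is a $(\gamma_0,1/3,\epsilon_0)$-GGSP of $F$ on $\Omega_a$.

Suppose $x$ is one, certified by $g\in\partial_{1/3}F(x)$. Then $x^+=\Pi_{\Omega_a}(x-\gamma_0g)$ satisfies $\|x^+-x\|\le1/3$. Choose $\theta\in\mathcal X$ with $\|x^+-E_a\theta\|\le N\tau=1/(2L)$.

The closed ball of radius $1/3$ around $x$ lies in the open unit ball around $E_a\theta$. Since $\|x\|\le6AR$, the last gate of $\theta$ is at most $6AR\eta+1<6$. So Lemma 4.4 applies, and by convexity its inequality holds for $g$.

Let $\varrho\ge1$ be the right-hand side of that inequality, and let $u=E_a\theta^\star\in\Omega_a$. Using $\|g\|\le L$,

$$\langle g,x^+-u\rangle\ge\varrho-\frac12\ge\frac\varrho2,\qquad\|x^+-u\|\le3A^2\varrho+1\le4A^2\varrho.$$

Lemma A.1(a) now gives $\epsilon_0\ge1/(8A^2)$, a contradiction.

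By Lemma 4.5, an algorithm with fewer than $N$ calls fails for all such $\gamma_0$ at once with probability at least $9/10$. By averaging, this also holds for some fixed $a$. Knowing $F$ does not help, since $F$ is independent of $a$.

**Scaling.** Set $A=24\ell$. Let $R$ and $M$ be the largest powers of two with

$$R\le\frac{B}{33A\delta},\qquad M\le\frac{G}{36A^7\epsilon}.$$

For large enough $C$, the hypotheses give $R,M\ge A$. Also $J=2\log_2(RM)\le2\ell$, so (2) holds.

Use the sets $3\delta\,\Omega_a$ and the objective $x\mapsto27A^2\delta\epsilon\,F(x/(3\delta))$. The diameter is at most $6\delta(5AR+1)\le B$. The Lipschitz constant is at most $9A^2\epsilon L=36A^7M\epsilon\le G$.

A $(\gamma,\delta,\epsilon)$-GGSP of this instance corresponds to a $(\gamma_0,1/3,\epsilon_0)$-GGSP of the unscaled one, with $\gamma_0\epsilon_0=\gamma\epsilon/(3\delta)\le1/3$. Finally,

$$N=R^3M^2\ge\Big(\frac{B}{66A\delta}\Big)^3\Big(\frac{G}{72A^7\epsilon}\Big)^2\ge\frac{G^2B^3}{C\delta^3\epsilon^2\ell^{17}}$$

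for large enough $C$, and $d\le4Nq^2$ is polynomial in $GB/(\delta\epsilon)$. □

### C.2. Proof of Corollary 4.2

By Lemma A.1(b), a $(\delta,\epsilon)$-GFWSP is a $(\gamma,\delta,\epsilon')$-GGSP with $\epsilon'=\epsilon/\delta$ and $\gamma=\delta/\epsilon'$. Apply Theorem 4.1 with tolerance $\epsilon'$. □

## D. Convergence Analysis of the Algorithms

Expanding the quadratic shows that a $\sigma$-step which does not accept lowers $\varphi$ by at least

$$\frac{\sigma^2}{2\lambda B^2}.\tag{15}$$

### D.1. Proof of Theorem 5.1

Let $\Phi(x,y)=F_\nu(x)+\frac\lambda2\|x-y\|^2$. Since $F_\nu$ is $G$-Lipschitz, $\Phi(x,y)\ge F_\nu(y)-G^2/(2\lambda)$. So on $\mathbb R^d\times\Omega$, the function $\Phi$ can fall below its initial value by at most $GB+G^2/(2\lambda)\le2GB$.

First suppose that every estimate has error at most $\zeta$.

**Number of steps.** In step 2 we have $\langle\nabla_x\Phi,r\rangle\ge\frac23\|r\|^2$, and $\Phi$ is $\beta$-smooth in $x$. Hence $\Phi$ decreases by at least $5\|r\|^2/(24\beta)\ge\zeta^2/\beta$.

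By (15), a nonaccepting step 3 decreases $\Phi$ by at least $\epsilon^2/(8\lambda B^2)$. So there are at most $1+64G^2B^3/(\delta\epsilon^2)$ LMO calls. The total number of iterations is at most

$$T_0=1+2GB\Big(\frac\beta{\zeta^2}+\frac{8\lambda B^2}{\epsilon^2}\Big).$$

**The output.** At termination let $g=\nabla F_\nu(x)$. Then $\|w-g\|\le4\zeta$, so $\|y-x\|\le(G+4\zeta)/\lambda\le\delta/2$. By Lemma A.2,

$$g\in\partial_\delta F(y),\qquad\|w-g\|\le\frac\epsilon{2B},\qquad\operatorname{gap}(y,w)\le\frac\epsilon2.\tag{16}$$

Thus $\operatorname{gap}(y,g)\le\epsilon$.

**Batch size.** Take $S=\lceil160\sqrt{2\pi}\,dG^2T_0/\zeta^2\rceil$. By Lemma A.2, Markov's inequality and a union bound, the first $\lfloor T_0\rfloor$ estimates all have error at most $\zeta$ with probability at least $9/10$. On this event the algorithm makes at most $2ST_0$ function queries, which is polynomial in $d$, $B/\delta$ and $GB/\epsilon$. □

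### D.2. Proof of Theorem 5.2

By (16), with probability at least $9/10$, step 1 uses $\mathcal O(G^2B^3\delta^{-3}\epsilon^{-2})$ LMO calls and returns $(y_0,w_0)$ with

$$\operatorname{gap}(y_0,w_0)\le\sigma_0,\qquad\|w_0-g\|\le\epsilon/400\quad\text{for some }g\in\partial_{\delta/2}F(y_0).$$

Round $j$ starts with $\operatorname{gap}(y_{j-1},w_{j-1})\le\sigma_{j-1}$. Hence $\varphi_j(y_{j-1})=0$ and, for all $y\in\Omega$,

$$\varphi_j(y)\ge-\sigma_{j-1}+\sigma_{j-1}r_j^{-2}\|y-y_{j-1}\|^2.$$

Apply (15) with $\lambda=2\sigma_{j-1}/r_j^2$ and $\sigma=\sigma_j\le\lambda B^2$. The round takes at most $1+16B^2/r_j^2$ calls. All rounds together take $\mathcal O(K^5B^2/\delta^2)$ calls and no function queries.

Since $\varphi_j(y_j)\le0$, we have

$$\|y_j-y_{j-1}\|\le r_j,\qquad\|w_j-w_{j-1}\|\le\frac{2\sigma_{j-1}}{r_j}=\frac{16j^22^{-j}\sigma_0}{\delta}.$$

Summing over $j$ gives $\|y_K-y_0\|\le\delta/2$ and $\|w_K-w_0\|\le96\sigma_0/\delta=0.48\epsilon$. In particular $g\in\partial_\delta F(y_K)$.

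Finally, $\operatorname{gap}(y_K,w_K)\le\sigma_K\le\gamma\epsilon^2/200$. Lemma A.1(b) and (c) yield

$$\|\mathcal G(y_K,g,\gamma)\|\le\frac{\epsilon}{\sqrt{200}}+0.48\epsilon+\frac{\epsilon}{400}<\epsilon.\qquad\square$$
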